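\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\M}{\mathtt M}
\newcommand{\MTR}{\mathtt{MTR}}
\newcommand{\MTS}{\mathtt{MTS}}
\newcommand{\MIV}{\mathtt{MIV}}
\newcommand{\RS}{\mathtt{MTR+MTS}}
\newcommand{\lo}{\underline{\mathcal X}}
\newcommand{\hi}{\overline{\mathcal X}}
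\allowdisplaybreaks

\begin{document}

\title{Sharp identified sets for random objects under monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotone treatment response (MTR), monotone treatment selection (MTS), and monotone instrumental variable (MIV) assumptions give coordinatewise bounds on the Fr\'echet mean of a counterfactual random object. Kurisu, Okamoto, and Otsu (2026) prove that these bounds are valid and that, in leading cases, their envelopes are attained. We characterize the sharp identified sets themselves. We show that the coordinatewise sets are sharp for all data distributions if and only if the embedded outcome space is an order interval of a vector lattice, which in finite dimensions means a cube. Distributions, intervals, and covariance matrices all fail this condition. For distributional outcomes, we obtain the whole sharp set in closed form under MTR, MTS, and joint MTR--MTS, for arbitrary real-valued treatments. It adds to the known bounds one inequality for each pair of quantiles, and in the joint case it needs no support restriction. Under MIV, we give explicit envelopes and show that no description by a bounded number of quantiles at a time holds for all instruments. The whole sharp set for interval-valued outcomes follows as a special case.
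\end{abstract}

\maketitle

\section{Introduction}

The monotone treatment response (MTR), monotone treatment selection (MTS), and monotone instrumental variable (MIV) assumptions of \citet{Manski97} and \citet{MP00} are standard tools for bounding counterfactual means. For a scalar outcome, the identified set is an interval. Once its two endpoints are shown to be attainable, the identification problem is solved.

This is no longer so when the outcome is a random object, such as a distribution, an interval, or a covariance matrix. \citet{KOO26}, henceforth KOO, embed such outcomes in an $L^2$ space and apply the scalar bounds to each coordinate. Their Proposition 1 shows that the resulting set is valid, and their Proposition 2 shows that it is sharp when the embedded outcomes fill a box in $\mathbb R^p$. For distributions and intervals, their Propositions 3 and 4 find the lower and upper envelopes of the sharp set when treatments and instruments take finitely many values. These results do not say which objects between the envelopes are attainable. Any question about dispersion, such as how unequal the counterfactual distribution must be, depends on the answer.

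This paper determines the attainable objects. For general bounded random objects, we replace the coordinatewise set by an exact system of moment inequalities. We then classify the outcome spaces for which the coordinatewise sets are always sharp: they are the order intervals of vector lattices. In finite dimensions, the box of KOO is therefore the only case, up to isomorphism.

Our most explicit results concern distributional outcomes. First, let $m_d$ be the mean observed quantile function of the units with treatment $D=d$. Under MTR and MTS, a quantile function $x$ is a possible mean under treatment $t$ if and only if it lies between the envelopes of KOO and
\[
x(q')-x(q)\ \ge\ \E\big[\{m_{D\wedge t}(q')-m_{D\vee t}(q)\}_+\big]\qquad\text{for all }q<q'.
\]
The treatment may be continuous, a case left open in Remark 3.1 of KOO, and the support may be unbounded. Second, we obtain the whole sharp set under MTR alone, MTS alone, and a binary MIV. Third, under MTR and MTS we bound linear contrasts across treatments sharply, including effects on the Gini mean difference. Finally, we give explicit MIV envelopes for arbitrary instruments, and show that every polytope occurs as a face of a projection of some MIV identified set.

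The paper builds on the literature on sharp identification through random sets. Support-function characterizations are developed by \citet{BMM11} and are used for random objects under sample selection by \citet{KOOLee}. For the distribution function of a \emph{scalar} outcome, it is known that the band between pointwise bounds must be supplemented by inequalities on intervals; see \citet{BMM12}, who use the theorem of \citet{Artstein83}, and the survey of \citet{Molinari20}. Our pairwise inequalities are of this type. The added difficulty is that each unit carries a whole quantile function, and monotonicity must hold in the quantile index, the assigned treatment, and the selected treatment at once. \citet{Blundell07} and \citet{Stoye10} bound the dispersion of scalar outcomes, and \citet{YZ24} study the monotone functions lying between two given ones. Our classification is related to the theorem of \citet{Plavala16} and \citet{Kuramochi20} that all two-outcome measurements on a state space are compatible only if it is a simplex. We show that sharpness forces a condition of that kind.

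Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:gen} treats general random objects. Sections~\ref{sec:dist} and \ref{sec:int} turn to distributions and intervals. Section~\ref{sec:num} gives an example, and Section~\ref{sec:con} closes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Random objects and monotonicity restrictions}

We use the setting of KOO and omit the unit subscript. The treatment $D$ and the instrument $Z$ take values in Borel sets $\cT,\cZ\subseteq\mathbb R$. Potential outcomes $Y(s)$, $s\in\cT$, lie in a metric space $\mathcal Y$, whose definition includes any known support limits.

\begin{assumption}\label{as:emb}
There is an isometry $\Psi$ from $\mathcal Y$ onto a closed convex subset $\cC$ of a separable space $\cH=L^2(\cK,\nu)$, where $\nu$ is $\sigma$-finite. Each $X^s=\Psi(Y(s))$ satisfies $\E\|X^s\|^2<\infty$.
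\end{assumption}

We observe $(X,D,Z)$, where $X=X^D$. The Fr\'echet mean of $Y(t)$ is $\Psi^{-1}(\E[X^t])$, so we study $\E[X^t]$ for a fixed $t\in\cT$. Fix a measurable partition $(\cK_+,\cK_-,\cK_0)$ of $\cK$. Write $x\preceq x'$ if $x\le x'$ a.e.\ on $\cK_+$ and $x\ge x'$ a.e.\ on $\cK_-$. Monotonicity refers to this relation.

\begin{assumption}[MTR]
The path $s\mapsto X^s$ is almost surely nondecreasing.
\end{assumption}
\begin{assumption}[MTS]
For each $s\in\cT$, the map $d\mapsto\E[X^s\mid D=d]$ is nondecreasing.
\end{assumption}
\begin{assumption}[MIV]
For each $s\in\cT$, the map $z\mapsto\E[X^s\mid Z=z]$ is nondecreasing.
\end{assumption}

Let $\M\in\{\MTR,\MTS,\MIV,\RS\}$. The sharp identified set $\cS_\M(t)$ consists of the values of $\E[X^t]$ in all models that satisfy $\M$ and generate the observed distribution. Unless stated otherwise, we assume that such a model exists.

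Let $J$ be the conditioning variable: $J=D$ under MTS and MTR--MTS, $J=Z$ under MIV, and $J$ is constant under MTR. If $\cT$ or $\cZ$ is finite, each of its values has positive probability. Otherwise, we regard a version of the conditional distribution of the observables given $J=j$ as known for every $j$, and we impose the restrictions for every $j$. Remark~\ref{rem:version} discusses this convention.

\subsection{Coordinatewise bounds}

Suppose that $\cK_0=\varnothing$. After changing signs on $\cK_-$, the relation $\preceq$ is the usual order $\le$. Let $\lo$ and $\hi$ be the essential infimum and supremum of $\cC$, and put
\[
m_d=\E[X\mid D=d],\qquad \alpha_z=\E[X\one\{D=t\}\mid Z=z],\qquad \pi_z=\P[D\ne t\mid Z=z].
\]
Define pairs $(a_d,b_d)$ by
\begin{equation}\label{eq:ab}
\begin{array}{l|ccc}
 & d<t & d=t & d>t\\ \hline
\MTR & (m_d,\hi) & (m_t,m_t) & (\lo,m_d)\\
\MTS & (\lo,m_t) & (m_t,m_t) & (m_t,\hi)\\
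\RS & (m_d,m_t) & (m_t,m_t) & (m_t,m_d)
\end{array}
\end{equation}
and set $(\ell^\M,u^\M)=(\E[a_D],\E[b_D])$. For finite $\cZ$, set $(\ell^\MIV,u^\MIV)=(\E[a_Z],\E[b_Z])$, where
\begin{equation}\label{eq:abz}
a_z=\max_{z'\le z}(\alpha_{z'}+\pi_{z'}\lo),\qquad b_z=\min_{z'\ge z}(\alpha_{z'}+\pi_{z'}\hi)
\end{equation}
coordinatewise. With $\mathcal B_\M(t)=\{x:\ell^\M\le x\le u^\M\}$, Proposition 1 of KOO states that
\begin{equation}\label{eq:koo}
\cS_\M(t)\subseteq\cC\cap\mathcal B_\M(t).
\end{equation}
This holds because the conditional means of $X^t$ lie between the two members of each pair. The same reasoning applies to \eqref{eq:ab} for any $\cT$.

\section{General framework}\label{sec:gen}

We first turn \eqref{eq:koo} into an exact description. Let $\Gamma=\{X\}$ when $D=t$. Under MTS or MIV, let $\Gamma=\cC$ when $D\ne t$. Under MTR or MTR--MTS, let
\[
\Gamma=\{c\in\cC:c\succeq X\}\ \text{ if }D<t,\qquad \Gamma=\{c\in\cC:c\preceq X\}\ \text{ if }D>t.
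\]
Write $\cH^*_+=\{w\in\cH:\langle w,x\rangle\ge0\text{ for all }x\succeq0\}$. The next result allows $\cK_0\ne\varnothing$.

\begin{proposition}\label{prop:gen}
Suppose that Assumption~\ref{as:emb} holds, $\cC$ is bounded, and $\cT$ and $\cZ$ are finite. For each $\M$, a point $x\in\cH$ belongs to $\cS_\M(t)$ if and only if
\begin{equation}\label{eq:dual}
\langle\E[w_J],x\rangle\le\E\Big[\sup_{c\in\Gamma}\langle w_J,c\rangle\Big]
\end{equation}
for every family $(w_j)$ in $\cH$ such that $\E[w_J\mid J\ge j]-\E[w_J]\in\cH_+^*$ for all $j$.
\end{proposition}

Lemma A.1 of KOO describes $\cS_\M(t)$ through the existence of joint distributions of all potential outcomes. In contrast, \eqref{eq:dual} involves only observables. It rests on the fact that treatments other than $t$ impose no further restriction, even under MTR--MTS (Lemma~\ref{lem:red}). The rest is a separation argument as in \citet{BMM11}.

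\begin{example}[Covariance matrices]\label{ex:cov}
Let $\cC=\{A:\varepsilon I\preceq A\preceq\kappa I\}$, with the Loewner order and $0<\varepsilon<\kappa$. Then $\Gamma$ is an order interval $[A_0,A_1]$. For symmetric $W$, the supremum of $\operatorname{tr}(WA)$ over $\Gamma$ is $\operatorname{tr}(WA_0)$ plus the sum of the positive eigenvalues of $(A_1-A_0)^{1/2}W(A_1-A_0)^{1/2}$. Thus the right side of \eqref{eq:dual} is explicit.\hfill\qed
\end{example}

We next ask when nothing is lost by using the coordinatewise set. A linear subspace $V\subseteq\cH$ is a \emph{lattice-subspace} if any two of its elements have a least upper bound within $V$. This bound need not be their coordinatewise maximum.

\begin{proposition}\label{prop:iff}
Suppose that Assumption~\ref{as:emb} holds, $\cK_0=\varnothing$, and $\lo,\hi\in\cH$. Let $\cT$ and $\cZ$ be finite, with $\min\cT<t<\max\cT$. The following statements are equivalent.
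\begin{description}
\item[(i)] Equality holds in \eqref{eq:koo} under MTR for every compatible data distribution.
\item[(ii)] Equality holds in \eqref{eq:koo} under MTS for every compatible data distribution.
\item[(iii)] Equality holds in \eqref{eq:koo} for all four $\M$ and every compatible data distribution.
\item[(iv)] There is a lattice-subspace $V$ containing $e=\hi-\lo$ such that $\cC=\lo+\{v\in V:0\le v\le e\}$.
\end{description}
If $\cC$ has finite dimension $p$, they hold if and only if $\cC$ is affinely order-isomorphic to $[0,1]^p$.
\end{proposition}

Condition (iv) extends the box case of KOO to infinite-dimensional spaces, such as all curves lying between two given curves. It also implies that $\cC$ is invariant under $c\mapsto\lo+\hi-c$, which excludes distributions and intervals. The set in Example~\ref{ex:cov} is excluded for matrices of order at least two, since it is not a polytope.

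\section{Distributional outcomes}\label{sec:dist}

Outcomes are now distributions on $[K_0,K_1]$, represented by their quantile functions. Let $\cQ$ be the set of nondecreasing, left-continuous, integrable functions from $(0,1)$ to $[K_0,K_1]$. We write $Q^s$ and $Q$ for $X^s$ and $X$. For finite $K_0<K_1$, this is the Wasserstein model of KOO.

Where we allow $K_0=-\infty$ or $K_1=\infty$, we replace Assumption~\ref{as:emb} by the condition that $\int_0^1|Q^s|$ has finite mean, both unconditionally and given each $D=d$. The target remains the mean quantile function $\E[Q^t]$. For $0<q<q'<1$, define
\[
\Delta_t(q,q')=\E\big[\{m_{D\wedge t}(q')-m_{D\vee t}(q)\}_+\big].
\]

\begin{proposition}\label{prop:dist}
Let $\cT$ be any Borel subset of $\mathbb R$.
\begin{description}
\item[(i)] If $K_0$ and $K_1$ are finite and $\M\in\{\MTR,\MTS\}$, then
\begin{equation}\label{eq:simple}
\cS_\M(t)=\big\{x\in\cQ:\ \ell^\M\le x\le u^\M,\ \ x-\E[Q\one\{D=t\}]\text{ is nondecreasing}\big\}.
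\end{equation}
\item[(ii)] Let $-\infty\le K_0<K_1\le\infty$. Then $\cS_\RS(t)$ consists of all $x\in\cQ$ such that
\begin{equation}\label{eq:main}
\E[m_{D\wedge t}]\le x\le\E[m_{D\vee t}],\qquad x(q')-x(q)\ge\Delta_t(q,q')\quad\text{for all }q<q'.
\end{equation}
Both envelopes belong to this set. The sharp identified set of $\E[Q^t(q')-Q^t(q)]$ is
\[
\big[\Delta_t(q,q'),\ \E[m_{D\vee t}(q')-m_{D\wedge t}(q)]\big].
\]
\end{description}
\end{proposition}

The envelopes also belong to \eqref{eq:simple}, so the proposition contains parts (i), (ii), and (iv) of Proposition 3 of KOO. The gain in \eqref{eq:main} comes from the position of the positive part. The envelopes alone imply only that $x(q')-x(q)\ge\{\E[m_{D\wedge t}(q')-m_{D\vee t}(q)]\}_+$. That bound lets a negative interquantile range in one treatment group offset a positive range in another. Hence the inclusion \eqref{eq:koo} is strict under MTR--MTS exactly when, for some $q<q'$, the variable $m_{D\wedge t}(q')-m_{D\vee t}(q)$ takes both signs with positive probability.

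\begin{remark}\label{rem:version}
Suppose that $\cT$ is an interval equal to the support of $D$, that $t$ is interior, and that $d\mapsto m_d(q)$ is continuous and nondecreasing. Then part (ii) is unchanged if the assumptions are imposed only outside a null set of treatments. The necessity of \eqref{eq:main} uses only that $f_d=\E[Q^t\mid D=d]$ lies between $m_{d\wedge t}$ and $m_{d\vee t}$ for almost every $d$. For $d>t$, MTR gives $f_d\le m_d$, and letting $d'\uparrow t$ in $f_d\ge f_{d'}\ge m_{d'}$ gives $f_d\ge m_t$. The case $d<t$ is symmetric.
\end{remark}

Treatment effects involve several counterfactual means at once. Fix $t_1<\dots<t_k$ in $\cT$ and $w_1,\dots,w_k\in L^1(0,1)$, and let
\[
\theta=\sum_{j=1}^k\int_0^1w_j(q)\,\E[Q^{t_j}(q)]\,dq,\qquad W(r)=\sum_{j=1}^k\int_{r_j}^1w_j(q)\,dq\quad(r\in[0,1]^k).
\]
For example, $k=2$ and $w_2(q)=-w_1(q)=4q-2$ give the effect on the Gini mean difference. Let $F_d(y)$ be the Lebesgue measure of $\{q:m_d(q)\le y\}$, and put
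\[
R_d(y)=\{r\in[0,1]^k:\ r_1\ge\dots\ge r_k,\ \ F_{d\vee t_j}(y)\le r_j\le F_{d\wedge t_j}(y)\text{ for all }j\}.
\]

\begin{proposition}\label{prop:lin}
Let $K_0$ and $K_1$ be finite and $\cT$ be any Borel set. Under MTR and MTS, the sharp identified set of $\theta$ is a closed interval. Its upper endpoint is
\begin{equation}\label{eq:lin}
K_0W(0)+\E\Big[\int_{K_0}^{K_1}\max_{r\in R_D(y)}W(r)\,dy\Big],
\end{equation}
and its lower endpoint is the same expression with the minimum in place of the maximum.
\end{proposition}

We now turn to MIV, with $K_0$ and $K_1$ finite. For finite $\cZ$, KOO define the envelopes through an optimization over families of quantile functions. That problem can be solved explicitly. Set $\alpha_z(0)=(1-\pi_z)K_0$ and $\alpha_z(1)=(1-\pi_z)K_1$. For $0\le q\le q'\le1$ and nonempty $A\subseteq\cZ$, let
\[
G_t(q,q';A)=\sup\sum_{j=1}^n\{\alpha_{z_j}(q_j)-\alpha_{z_j}(q_{j-1})\},
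\]
where the supremum is over $n\ge1$, $q=q_0\le\dots\le q_n=q'$, and $z_1\le\dots\le z_n$ in $A$. This is the last-passage functional familiar from queues in series \citep{GW91}.

\begin{proposition}\label{prop:miv}
Let $K_0$ and $K_1$ be finite.
\begin{description}
\item[(i)] If $Z$ is binary, then \eqref{eq:simple} holds for $\M=\MIV$.
\item[(ii)] Let $\cZ$ be any Borel set. A data distribution is compatible with MIV if and only if $G_s(0,1;\cZ)\le K_1-K_0$ for all $s\in\cT$. In that case, the least and greatest elements of $\cS_\MIV(t)$ are
\[
K_0+\E\big[G_t(0,q-;\cZ\cap(-\infty,Z])\big]\quad\text{and}\quad K_1-\E\big[G_t(q-,1;\cZ\cap[Z,\infty))\big],
\]
where $q-$ denotes the limit from the left.
\item[(iii)] Let $n\ge2$ and let $\Pi\subset\mathbb R^{n-1}$ be any nonempty polytope. There are a data distribution with binary $D$ and finite $\cZ$, and indices $q_0<\dots<q_n$, such that
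\[
\big\{(x(q_i)-x(q_0))_{i=1}^{n-1}:\ x\text{ minimizes }x(q_n)-x(q_0)\text{ over }\cS_\MIV(t)\big\}
\]
is a translate of a positive multiple of $\Pi$. Moreover, for each $r\ge2$ there are such a data distribution and a function $x\in\cQ\setminus\cS_\MIV(t)$ that agrees, on any $r$ indices, with some member of $\cS_\MIV(t)$.
\end{description}
\end{proposition}

Membership in \eqref{eq:simple} or \eqref{eq:main} can be checked two quantiles at a time, however rich the treatment is. Part (iii) shows that under MIV no fixed number of quantiles suffices.

\section{Interval outcomes}\label{sec:int}

Let $Y(s)=[L(s),U(s)]\subseteq[K_0,K_1]$, with $K_0$ and $K_1$ finite and with intervals ordered by both endpoints. The Fr\'echet mean is $[\E L(t),\E U(t)]$. The subscripts $L$ and $U$ denote the two coordinates. Proposition 4 of KOO shows that $[\ell^\M_L,u^\M_U]$ is the largest interval in the sharp set. The next result gives all of its members.

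\begin{proposition}\label{prop:int}
Let $\cT$ be any Borel set. Under MTR, MTS, MTR--MTS, or MIV with a binary instrument, the sharp identified set of the Fr\'echet mean is
\[
\big\{[x_L,x_U]:\ \ell_L^\M\le x_L\le u_L^\M,\ \ \ell_U^\M\le x_U\le u_U^\M,\ \ x_U-x_L\ge\omega_\M\big\}.
\]
Here $\omega_\RS=\E[(m_{D\wedge t,U}-m_{D\vee t,L})_+]$, and $\omega_\M=\E[(U-L)\one\{D=t\}]$ in the other three cases.
\end{proposition}

\section{Numerical illustration}\label{sec:num}

Let $Q^s(q)=\sigma q+D+s$, where $\sigma>0$ is bounded, has mean one, and is independent of $D$. Both MTR and MTS hold, and $m_d(q)=q+2d$. Take $t=1/2$. In Design A, $D$ equals $0$, $1/2$, and $1$ with probabilities $1/4$, $1/2$, and $1/4$. In Design B, $D$ is uniform on $[0,1]$.

Both designs have the envelopes $q+3/4$ and $q+5/4$. With $\delta=q'-q$, the envelopes bound the interquantile range from below by $(\delta-1/2)_+$. The sharp lower bound is $\E[(\delta-|2D-1|)_+]$, which equals $\delta/2$ in Design A and $\delta^2/2$ in Design B.
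\begin{center}
\begin{tabular}{lcccc}
\hline
Range & True value & Envelopes only & Sharp, Design A & Sharp, Design B\\ \hline
60--40 & $0.2$ & $[0,\,0.7]$ & $[0.10,\,0.7]$ & $[0.020,\,0.7]$\\
75--25 & $0.5$ & $[0,\,1.0]$ & $[0.25,\,1.0]$ & $[0.125,\,1.0]$\\
90--10 & $0.8$ & $[0.3,\,1.3]$ & $[0.40,\,1.3]$ & $[0.320,\,1.3]$\\ \hline
\end{tabular}
\end{center}
Thus the envelopes do not determine the sharp set. Here they allow a zero interquartile range, which the data and assumptions rule out in both designs.

\section{Conclusion}\label{sec:con}

Coordinatewise bounds always exhaust the content of the monotonicity assumptions only when the outcome space is an order interval of a vector lattice. For distributions and intervals under MTR and MTS, the missing information consists of explicit lower bounds on dispersion. Under MIV the same is true for binary instruments, while richer instruments can produce any polytope. Our results concern identification, and inference on the resulting inequalities remains to be studied.

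\appendix

\section{Reduction to a single potential outcome}

Call a random element $H$ \emph{admissible} if it satisfies the maintained moment condition, $H\in\Gamma$ almost surely given each $J=j$, and $j\mapsto\E[H\mid J=j]$ is nondecreasing.

\begin{lemma}\label{lem:red}
In every model satisfying $\M$, the outcome $X^t$ is admissible. Conversely, if a Borel function $H$ of the observables is admissible, then $X^t=H$ in some model that satisfies $\M$ and generates the data.
\end{lemma}

The lemma holds for arbitrary $\cT$ and $\cZ$. Its proof uses no Hilbert structure, so it also covers the unbounded case of Section~\ref{sec:dist}.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
The first claim follows from the definitions. MTS and MIV restrict each potential outcome separately. Under either, the converse follows by replacing $X^t$ with $H$ in any compatible model.

Under MTR or MTR--MTS, define
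\[
\widetilde X^s=\begin{cases}H&\text{if }D<t\le s\text{ or }s\le t<D,\\ X&\text{otherwise.}\end{cases}
\]
Then $\widetilde X^D=X$ and $\widetilde X^t=H$, and MTR holds because $H\in\Gamma$.

It remains to check MTS in the joint case. Any compatible model gives $m_d\le\E[X^{d'}\mid D=d]\le m_{d'}$, in the sense of $\preceq$, for $d\le d'$. Thus $m_d$ is nondecreasing. So is $f_d=\E[H\mid D=d]$, and $f_t=m_t$. For $s<t$, the mean $\E[\widetilde X^s\mid D=d]$ equals $m_d$ for $d\le t$ and $f_d$ for $d\ge t$. For $s>t$, it equals $f_d$ for $d\le t$ and $m_d$ for $d\ge t$. For $s=t$, it equals $f_d$. All three maps are nondecreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Label the values of $J$ as $1,\dots,n$, with probabilities $p_j$. The Borel functions $H$ of the observables with $H\in\Gamma$ a.s.\ form a bounded closed convex subset of an $\cH$-valued $L^2$ space. This set contains $X$. Its image $\mathcal F\subseteq\cH^n$ under $H\mapsto(\E[H\mid J=j])_j$ is therefore nonempty, convex, and weakly compact.

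A bounded Borel objective on a Borel graph admits universally measurable $\epsilon$-optimal selections \citep[Proposition 7.50]{BS78}. Taking Borel versions gives
\begin{equation}\label{eq:supF}
\sup_{f\in\mathcal F}\sum_jp_j\langle w_j,f_j\rangle=\E\Big[\sup_{c\in\Gamma}\langle w_J,c\rangle\Big].
\end{equation}

Let $\mathcal G_x=\{f\in\cH^n:f_1\preceq\dots\preceq f_n,\ \sum_jp_jf_j=x\}$, which is closed and convex, and write $\bar w=\E[w_J]$. For $f\in\mathcal G_x$, summation by parts gives
\[
\sum_jp_j\langle w_j,f_j\rangle=\langle\bar w,x\rangle+\sum_{j\ge2}\big\langle\E[(w_J-\bar w)\one\{J\ge j\}],\,f_j-f_{j-1}\big\rangle.
\]
The increments $f_j-f_{j-1}$ range freely over $\{v:v\succeq0\}$. Hence the infimum over $\mathcal G_x$ equals $\langle\bar w,x\rangle$ if $(w_j)$ satisfies the condition in the proposition, and $-\infty$ otherwise.

If $x=\E[X^t]$ in a compatible model, then $(\E[X^t\mid J=j])_j\in\mathcal G_x$. Thus $\langle\bar w,x\rangle\le\E\langle w_J,X^t\rangle$, and \eqref{eq:dual} follows from $X^t\in\Gamma$. If $x\notin\cS_\M(t)$, Lemma~\ref{lem:red} shows that $\mathcal F\cap\mathcal G_x=\varnothing$. Strict separation yields $(w_j)$ for which \eqref{eq:supF} is smaller than the infimum over $\mathcal G_x$. This family satisfies the condition and violates \eqref{eq:dual}.
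\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iff}]
Clearly (iii) implies (i) and (ii). Steps 1--3 derive (iv) from either (i) or (ii), and Steps 4--5 derive (iii) from (iv).

We use the following fact. A nonempty, weakly compact, upward directed set in $\cH$ has a greatest element. Indeed, maximize $\langle\phi,\cdot\rangle$ for some $\phi\in\cH$ with $\phi>0$ a.e. A common upper bound in the set of the maximizer and any other element must equal the maximizer. Likewise, a downward directed set of this kind has a least element.

\textit{Step 1 (Constant outcomes)}.
Fix $m\in\cC$. Let $X^s=m$ for all $s$, and give each of $\{D<t\}$, $\{D=t\}$, and $\{D>t\}$ probability $1/3$. Under either MTR or MTS, the coordinatewise bounds are $(2m+\lo)/3$ and $(2m+\hi)/3$. In any compatible model, one of $\E[X^t\mid D<t]$ and $\E[X^t\mid D>t]$ lies above $m$ and the other below. Each of (i) and (ii) thus implies
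\begin{equation}\label{eq:star}
m,x\in\cC,\ \ \lo\le3x-2m\le\hi\quad\Longrightarrow\quad 3x=a+m+b\ \text{ for some }a,b\in\cC,\ b\le m\le a.
\end{equation}
Taking $x=(2m+c)/3$ shows that, for all $m,c\in\cC$,
\begin{equation}\label{eq:compat}
m+c=a+b\quad\text{for some }a,b\in\cC\text{ with }b\le m\le a.
\end{equation}
Here $b\le c\le a$ as well. So $\cC$ is directed in both directions, and $\lo,\hi\in\cC$. Translate so that $\lo=0$ and $\hi=e$, and let $V$ be the linear span of $\cC$. Each $v\in V$ satisfies $|v|\le\gamma e$ for some $\gamma>0$. Write $[u,u']_V=\{v\in V:u\le v\le u'\}$.

\textit{Step 2 (Order interval)}.
Suppose that $x\in\cC$ and $\eta e\le x\le(1-\eta)e$ for some $\eta\in(0,1/2]$. Given $c\in\cC$, put $m=x+\eta(c-x)/2\in\cC$. Since $|c-x|\le e$, the point $3x-2m=x-\eta(c-x)$ lies between $0$ and $e$. By \eqref{eq:star},
\[
x-\eta(c-x)/4=(a+b)/2\in\cC.
\]
The convex cone generated by $\cC-x$ is therefore symmetric, so it equals $V$. Thus one can move from $x$ a positive distance in any direction of $V$ without leaving $\cC$.

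For $v\in[0,e]_V$, let $\lambda$ be the largest number in $[0,1]$ with $(1-\lambda)e/2+\lambda v\in\cC$. If $\lambda<1$, the preceding paragraph applies to this point with $\eta=(1-\lambda)/2$ and contradicts maximality. Hence $\cC=[0,e]_V$. It follows that every order interval of $V$ is weakly compact.

\textit{Step 3 (Lattice property)}.
Condition \eqref{eq:compat} is now the compatibility condition of \citet{Plavala16} and \citet{Kuramochi20}. We include a direct proof that it forces a lattice.

Fix $\phi\in\cH$. By the Krein--Milman theorem, $\langle\phi,\cdot\rangle$ is maximized over $\cC$ at an extreme point $m$. Let $V_1$ and $V_2$ consist of those $v\in V$ for which $|v|$ is bounded by a multiple of $m$ and of $e-m$, respectively. If $v\in V_1\cap V_2$, then $m\pm\epsilon v\in\cC$ for small $\epsilon$, so $v=0$. By \eqref{eq:compat}, each $c\in\cC$ equals $b+(a-m)$, with $0\le b\in V_1$ and $0\le a-m\in V_2$. Thus $V=V_1\oplus V_2$, and the projection $P$ onto $V_1$ satisfies $0\le Pv\le v$ for $v\ge0$.

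Maximality of $m$ implies that $\langle\phi,v\rangle\ge0$ for $0\le v\in V_1$ and $\langle\phi,v\rangle\le0$ for $0\le v\in V_2$. Hence, for $y_1,y_2\ge0$ in $V$ and $v\in[0,y_1+y_2]_V$,
\[
\langle\phi,v\rangle\le\langle\phi,Pv\rangle\le\langle\phi,Py_1+Py_2\rangle.
\]
The point $Py_1+Py_2$ lies in the weakly compact convex set $[0,y_1]_V+[0,y_2]_V$. Since $\phi$ was arbitrary, so does $v$. This is the Riesz decomposition property.

Now let $u_1,u_2\le y_1,y_2$ in $V$. Since $0\le y_1-u_1\le(y_1-u_2)+(y_2-u_1)$, we can write $y_1-u_1=v_1+v_2$ with $v_1\in[0,y_1-u_2]_V$ and $v_2\in[0,y_2-u_1]_V$. The element $u_1+v_2=y_1-v_1$ lies above $u_1,u_2$ and below $y_1,y_2$. Therefore the upper bounds of $\{u_1,u_2\}$ lying below a fixed upper bound form a downward directed, weakly compact set. Its least element lies below every upper bound, by the same interpolation. This proves (iv).

\textit{Step 4 (Conditional means)}.
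Assume (iv). Translate so that $\lo=0$, and replace $V$ by the span of $\cC$. This is an Archimedean vector lattice with order unit $e$. Any such lattice is isomorphic to a vector lattice of real functions under pointwise operations, and to $\mathbb R^p$ if it has dimension $p$ \citep{LZ71}. The second fact gives the last sentence of the proposition. In this step, lattice operations are taken in $V$.

Let $x\in\cC\cap\mathcal B_\M(t)$. Index by $j$ the values of $Z$ under MIV and of $D$ otherwise, with probabilities $p_j$. Define $a_j,b_j$ by \eqref{eq:ab}, or by \eqref{eq:abz} with maxima and minima in $V$. Then $a_j\le b_j$, because the conditional means of a compatible model lie between them. Moreover,
\[
\sum_jp_ja_j\le x\le\sum_jp_jb_j.
\]
This needs comment only under MIV. There, $\sum_zp_za_z$ is the supremum in $V$ of the finitely many elements $\sum_zp_z\alpha_{\sigma(z)}$ with $\sigma(z)\le z$, each of which is at most $\ell^\MIV\le x$. The upper bound is symmetric. Define $f_j\in V$ by
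\[
p_j(f_j-a_j)=\Big\{x-\sum_ip_ia_i-\sum_{i>j}p_i(b_i-a_i)\Big\}_+\wedge p_j(b_j-a_j).
\]
In the function representation, one checks pointwise that $a_j\le f_j\le b_j$ and $\sum_jp_jf_j=x$. At each point there is also an index $k$ such that $f_j=a_j$ for $j<k$ and $f_j=b_j$ for $j>k$. So $f_j$ is nondecreasing whenever $a_j$ and $b_j$ are, which covers all cases except MTR.

\textit{Step 5 (Individual outcomes)}.
By Lemma~\ref{lem:red}, it remains to find $H\in\Gamma$ with conditional means $f_j$. Put $H=X$ on $\{D=t\}$. Elsewhere, take $H=f_D$ under MTS and $H=(f_Z-\alpha_Z)/\pi_Z\in[0,e]_V$ under MIV.

In the other two cases, condition on $D=d>t$, so that $0\le f_d\le m_d$. Let $X_n$ be conditional expectations of $X$ on finite partitions, chosen so that $X_n\to X$ in $L^2$. The Riesz decomposition property of the lattice $V$ gives simple functions $H_n\in\cC$ with $H_n\le X_n$ and mean $f_d$. The constraints $H\in\cC$ and $H\le X'$ define a closed convex set of pairs $(H,X')$. Hence any weak limit point $H$ of $(H_n)$ lies in $\Gamma$ and has mean $f_d$. For $d<t$, apply the same argument to $e-X$ and $e-f_d$.
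\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dist}]
We use Lemmas~\ref{lem:lift} and \ref{lem:split}, which are proved below.

\textit{Proof of part (i)}.
Put $\alpha=\E[Q\one\{D=t\}]$. Necessity follows from \eqref{eq:koo} and $\E[Q^t]-\alpha=\E[Q^t\one\{D\ne t\}]$.

For sufficiency, translate so that $K_0=0$. Let $x$ belong to the right side of \eqref{eq:simple}. Then $y=x-\alpha$ is nondecreasing and left continuous, and $0\le y\le K_1\P[D\ne t]$. Given a partition of $\{D\ne t\}$ into events $E_0,E_1$ with probabilities $\beta_0,\beta_1$, write
\begin{equation}\label{eq:fill}
y=y_0+y_1,\qquad y_1=y\wedge\beta_1K_1,\qquad y_0=(y-\beta_1K_1)_+.
\end{equation}
If $\beta_i>0$, then $h_i=y_i/\beta_i\in\cQ$. If $\beta_i=0$, then $y_i=0$.

Under MTR, take $E_1=\{D<t\}$. The bounds on $x$ read $\E[Q\one_{E_1}]\le y\le\beta_1K_1+\E[Q\one_{E_0}]$. Hence $h_1\ge\E[Q\mid E_1]$ and $h_0\le\E[Q\mid E_0]$ whenever these are defined. On each $E_i$ with $\beta_i>0$, let $H=T[h_i]$, where $T$ is given by Lemma~\ref{lem:lift} for the distribution of $Q$ given $E_i$. Let $H=Q$ elsewhere.

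Under MTS, take $E_1=\{D>t\}$. The bounds read $\beta_1m_t\le y\le\beta_1K_1+\beta_0m_t$. Hence $h_0\le m_t\le h_1$, where we set $h_i=m_t$ if $\beta_i=0$. Let $H=h_i$ on $E_i$ and $H=Q$ on $\{D=t\}$.

In both cases $H$ is admissible and has mean $x$, so Lemma~\ref{lem:red} applies.

\textit{Proof of part (ii)}.
Let $a_d=m_{d\wedge t}$ and $b_d=m_{d\vee t}$. The proof of Lemma~\ref{lem:red} shows that $m_d$ is nondecreasing, so $a_d\le b_d$ and both are nondecreasing. In a compatible model, $f_d=\E[Q^t\mid D=d]$ is nondecreasing in $d$ and lies between $a_d$ and $b_d$. Lemma~\ref{lem:split} then gives \eqref{eq:main}.

Conversely, let $x$ satisfy \eqref{eq:main}, and take $(f_d)$ from Lemma~\ref{lem:split}. Then $f_d\ge m_d$ for $d\le t$ and $f_d\le m_d$ for $d\ge t$. Let $T_d$ be the map of Lemma~\ref{lem:lift} for the distribution of $Q$ given $D=d$, and put $H=T_D[f_D]$. The formulas in that lemma are jointly Borel in $(d,Q)$. By the lemma, $H\in\Gamma$, $\E[H\mid D=d]=f_d$, and
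\[
\E\Big[\int_0^1|H-Q|\ \Big|\ D=d\Big]\le\int_0^1|m_t-m_d|.
\]
So $H$ is admissible and has mean $x$.

The choices $f_d=a_d$ and $f_d=b_d$ attain the envelopes. Now fix $q<q'$. The choice $f_d(\cdot)=b_d(\cdot)\wedge\{a_d(\cdot)\vee b_d(q)\}$ has $f_d(q')-f_d(q)=\{a_d(q')-b_d(q)\}_+$, so it attains $\Delta_t(q,q')$. Taking $f_d=a_d$ on $(0,q]$ and $f_d=b_d$ on $(q,1)$ attains the upper endpoint. Intermediate values follow because \eqref{eq:main} defines a convex set.
\end{proof}

The first lemma turns mean quantile functions into individual ones. It strengthens Lemma B.1 of KOO, which treats a finite chain of bounded functions by a weak-limit argument. The construction extends the transport maps from a Wasserstein barycenter, which average to the identity \citep{AC11}, beyond the support of the barycenter.

\begin{lemma}\label{lem:lift}
Let $Q$ be a random element of $\cQ$ with $\E\int_0^1|Q|<\infty$ and mean $m$. For each $h\in\cQ$ there is a Borel function $T[h]$ of $Q$, belonging to $\cQ$ almost surely, such that
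\[
\E\,T[h]=h,\qquad T[m]=Q,\qquad h\le h'\ \Rightarrow\ T[h]\le T[h'].
\]
Moreover, $\E|T[h](q)-Q(q)|\le|h(q)-m(q)|$ for all $q$.
\end{lemma}

\begin{proof}
For $g\in\cQ$, put $g(0-)=K_0$ and $g(1+)=K_1$. Monotone convergence gives $\E Q(r\pm)=m(r\pm)$ for $r\in[0,1]$. For a real $y\in[K_0,K_1]$, let $r=r(y)$ be the Lebesgue measure of $\{q:m(q)\le y\}$. Then $m(r-)\le y\le m(r+)$. If both limits are finite, define
\[
\Phi(y)=Q(r-)+\frac{y-m(r-)}{m(r+)-m(r-)}\{Q(r+)-Q(r-)\},
\]
with $0/0=0$. If $m(r-)=-\infty$, then $r=0$ and $m(0+)$ is finite; put $\Phi(y)=Q(0+)+y-m(0+)$. If $m(r+)=\infty$, then $r=1$ and $m(1-)$ is finite; put $\Phi(y)=Q(1-)+y-m(1-)$.

Outside one null event, $\Phi$ is finite. It is nondecreasing on each level set of $r(\cdot)$ and satisfies $Q(r-)\le\Phi(y)\le Q(r+)$. Thus $\Phi$ is nondecreasing, with values in $[K_0,K_1]$. In every case $\E\Phi(y)=y$.

Set $T[h](q)=\sup_{q'<q}\Phi(h(q'))$. This is nondecreasing and left continuous in $q$, and nondecreasing in $h$. Its mean is $h(q)$ by monotone convergence. Since $r(m(q'))\ge q'$, we have $\Phi(m(q'))\ge Q(q')$, and so $T[m]\ge Q$. Both sides have mean $m$. They therefore agree almost surely at all rational $q$, and hence at all $q$. On the exceptional null events, redefine $T[h]=Q$ for every $h$.

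Finally, $T[h]$ and $Q$ both lie between $T[h\wedge m]$ and $T[h\vee m]$. This gives the last claim, and with it the almost sure integrability of $T[h]$.
\end{proof}

The second lemma divides a candidate mean among the treatment groups. Its recursion is a version of the earliest-deadline rule in scheduling \citep{Horn74}: each increment of $x$ is spent on the lower bounds that will bind soonest.

\begin{lemma}\label{lem:split}
Let $a_d\le b_d$ be elements of $\cQ$, both nondecreasing in $d\in\cT$, with $\E\int_0^1(|a_D|+|b_D|)<\infty$. Let $x\in\cQ$. There is a family $f_d\in\cQ$, nondecreasing in $d$, with $a_d\le f_d\le b_d$ and $\E f_D=x$, if and only if
\[
\E a_D\le x\le\E b_D,\qquad x(q')-x(q)\ge\E[\{a_D(q')-b_D(q)\}_+]\quad\text{for all }q<q'.
\]
\end{lemma}

\begin{proof}
Necessity holds because $f_d(q')-f_d(q)$ is at least $0$ and at least $a_d(q')-b_d(q)$. We prove sufficiency.

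\textit{Step 1 (Finite grids)}.
Fix $q_1<\dots<q_n$ in $(0,1)$. Put $A_j(d)=a_d(q_j)$, $B_j(d)=b_d(q_j)$, and $x_j=x(q_j)$. Expectations of functions of $d$ are taken at $d=D$. Set $A_{n+1}=B_n$, and define $A_\tau$ for $\tau\in[1,n+1]$ by linear interpolation. Then $A_\tau(d)$ is nondecreasing in both $\tau$ and $d$.

Starting from $\phi_0=A_1$, we construct nondecreasing functions $\phi_1,\dots,\phi_n$ of $d$. Before stage $j$, we require
\begin{equation}\label{eq:inv}
\phi_{j-1}\le B_j,\qquad \E[\phi_{j-1}\vee A_k]\le x_k\quad\text{for }j\le k\le n.
\end{equation}
This holds for $j=1$. The mean of $B_j\wedge(\phi_{j-1}\vee A_\tau)$ is continuous in $\tau$. It is at most $x_j$ at $\tau=j$, and it equals $\E B_j\ge x_j$ at $\tau=n+1$. Choose $\tau_j\in[j,n+1]$ so that
\[
\phi_j=B_j\wedge(\phi_{j-1}\vee A_{\tau_j})
\]
has mean $x_j$. This function is nondecreasing in $d$, and $\phi_{j-1}\vee A_j\le\phi_j\le B_j$.

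To verify \eqref{eq:inv} at the next stage, let $j<k\le n$. If $\tau_j\le k$, then $\phi_j\vee A_k\le\phi_{j-1}\vee A_k$, whose mean is at most $x_k$. If $\tau_j>k$, then $\phi_j\ge B_j\wedge A_k$, and so
\[
\E[\phi_j\vee A_k]=x_j+\E[(A_k-\phi_j)_+]\le x_j+\E[(A_k-B_j)_+]\le x_k.
\]
This completes the induction.

\textit{Step 2 (Limit)}.
Enumerate the rationals in $(0,1)$, and apply Step 1 to the first $n$ of them. For each rational $q$, this gives a sequence of nondecreasing functions of $d$ lying between $a_d(q)$ and $b_d(q)$. By Helly's selection theorem and a diagonal argument, one subsequence converges at every $d\in\cT$ and every rational $q$. The limit $\phi(d,q)$ is nondecreasing in both arguments and obeys the same bounds. Dominated convergence gives $\E\phi(D,q)=x(q)$.

Put $f_d(q)=\sup\{\phi(d,q'):q'<q,\ q'\text{ rational}\}$. Since $a_d$, $b_d$, and $x$ are left continuous, this family has all the required properties.
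\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Suppose that $f_j(q)=K_0+\int_{K_0}^{K_1}\one\{r_j(y)<q\}\,dy$, where $r_j$ is measurable with values in $[0,1]$. Fubini's theorem gives
\begin{equation}\label{eq:layer}
\sum_j\int_0^1w_jf_j=K_0W(0)+\int_{K_0}^{K_1}W(r(y))\,dy.
\end{equation}
Every element of $\cQ$ has this form, with $r_j$ its distribution function. In a compatible model, $\E[Q^{t_j}\mid D=d]$ is nondecreasing in $j$ and lies between $m_{d\wedge t_j}$ and $m_{d\vee t_j}$. The corresponding vector $r(y)$ thus lies in $R_d(y)$. So $\theta$ is at most \eqref{eq:lin}.

For attainability, we use the lattice argument of \citet{Topkis78}. Each $R_d(y)$ is nonempty and compact. Let $y\le y'$ and $d\ge d'$. If $r\in R_d(y)$ and $r'\in R_{d'}(y')$, then $r\wedge r'\in R_d(y)$ and $r\vee r'\in R_{d'}(y')$. Also,
\[
W(r\wedge r')+W(r\vee r')=W(r)+W(r').
\]
Hence, if $r$ and $r'$ maximize $W$ on their sets, so do $r\wedge r'$ and $r\vee r'$. It follows that $W$ has a greatest maximizer $\rho(d,y)$ on $R_d(y)$, which is nondecreasing in $y$ and nonincreasing in $d$. Define
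\[
f_{d,j}(q)=K_0+\int_{K_0}^{K_1}\one\{\rho_j(d,y)<q\}\,dy,\qquad f_d^s=m_{d\wedge s}\vee\max_{j:\,t_j\le s}f_{d,j},
\]
where an empty maximum is omitted. The functions $f_{d,j}\in\cQ$ are nondecreasing in $d$ and $j$, and $m_{d\wedge t_j}\le f_{d,j}\le m_{d\vee t_j}$. Therefore $f_d^s$ is nondecreasing in $d$ and $s$, with $f_d^{t_j}=f_{d,j}$ and $f_d^d=m_d$.

By Lemma~\ref{lem:lift}, the process $Q^s=T_D[f_D^s]$ generates the data and satisfies MTR and MTS. By \eqref{eq:layer}, it attains \eqref{eq:lin}. Changing the signs of the $w_j$ gives the lower endpoint. Convex combinations of the two processes give the values in between.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:miv}]
Call a family $g_z\in\cQ$ \emph{feasible} if it is nondecreasing in $z$ and each $g_z-\alpha_z$ is nondecreasing on $[0,1]$, where $g_z(0)=K_0$ and $g_z(1)=K_1$. In a compatible model, $g_z=\E[Q^t\mid Z=z]$ is feasible. Conversely, for a feasible family, $g_z-\alpha_z=\pi_zv_z$ with $v_z\in\cQ$. Setting $H=v_Z$ on $\{D\ne t\}$ and $H=Q$ otherwise gives an admissible $H$ with conditional means $g_z$. Thus $\cS_\MIV(t)=\{\E g_Z:g\text{ feasible}\}$. Likewise, the data are compatible with MIV exactly when a feasible family exists for every target treatment.

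\textit{Proof of part (i)}.
Necessity is as in Proposition~\ref{prop:dist}(i). For sufficiency, let $K_0=0$ and $\cZ=\{0,1\}$. Apply \eqref{eq:fill} with $E_z=\{D\ne t,Z=z\}$, and put $g_z=\alpha_z+y_z/\P[Z=z]$. Then $\E g_Z=x$, and only $g_0\le g_1$ needs proof. Fix $q$. If $y_0(q)=0$, then $g_0(q)=\alpha_0(q)\le\ell^\MIV(q)\le x(q)$. Otherwise, $g_1(q)=\alpha_1(q)+\pi_1K_1\ge u^\MIV(q)\ge x(q)$. Since $x(q)$ is an average of $g_0(q)$ and $g_1(q)$ with positive weights, either case gives $g_0(q)\le g_1(q)$.

\textit{Proof of part (ii)}.
For a feasible family and any path in the definition of $G_t$,
\[
\sum_j\{\alpha_{z_j}(q_j)-\alpha_{z_j}(q_{j-1})\}\le\sum_j\{g_{z_j}(q_j)-g_{z_j}(q_{j-1})\}\le g_{z_n}(q_n)-g_{z_1}(q_0).
\]
Hence $G_t(0,1;\cZ)\le K_1-K_0$, and
\begin{equation}\label{eq:lpp}
K_0+G_t(0,q;\cZ\cap(-\infty,z])\le g_z(q)\le K_1-G_t(q,1;\cZ\cap[z,\infty)).
\end{equation}

Conversely, suppose that $G_t(0,1;\cZ)\le K_1-K_0$, and let $\gamma_z(q)$ denote either bound in \eqref{eq:lpp}. It is nondecreasing in $z$, with $\gamma_z(0)\ge K_0$ and $\gamma_z(1)\le K_1$. Appending a segment with instrument value $z$ to a path, or prepending one for the upper bound, shows that $\gamma_z-\alpha_z$ is nondecreasing on $[0,1]$. As $\alpha_z$ is left continuous on $(0,1)$, the functions $q\mapsto\gamma_z(q-)$ form a feasible family. Taking left limits in \eqref{eq:lpp} shows that these are the least and the greatest feasible families.

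\textit{Proof of part (iii)}.
Rescale so that $K_0=0$ and $K_1=n+1$. Let $\xi^1,\dots,\xi^N$ be the vertices of $\Pi$. For small $\epsilon>0$, there are numbers $v_{\kappa j}>0$ such that, for $\kappa=1,\dots,N$,
\[
\sum_{j=1}^nv_{\kappa j}=1,\qquad\sum_{j=1}^iv_{\kappa j}=\frac in-\epsilon\xi_i^\kappa\quad(1\le i\le n-1).
\]
Let $\cZ$ consist of the pairs $(\kappa,j)$ with $1\le\kappa\le N$ and $0\le j\le n$, together with $(N+1,0)$, ordered lexicographically. With $p=1/(2N+1)$, give probability $p$ to each $(\kappa,0)$, and probability $pv_{\kappa j}$ to $(\kappa,j)$ for $j\ge1$.

Divide $(0,1)$ into the cells $I_i=(\frac i{n+1},\frac{i+1}{n+1}]\cap(0,1)$, $i=0,\dots,n$, with midpoints $q_i$. For $z=(\kappa,j)$, let $\alpha_z$ equal $i-\one\{1\le j\le i\}$ on $I_i$, and let $n_z\in\{n-1,n\}$ be its largest value. Take $t=1$ and $\P[D=1\mid Z=z]=n_z/(n+1)$. Let $Q=(n+1)\alpha_Z/n_Z$ if $D=1$, and $Q=0$ if $D=0$. These data produce the stated $\alpha_z$, and $Q^0=0$ satisfies MIV.

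The values $g_{z,i}=g_z(q_i)$ of a feasible family are nondecreasing in $z$ and satisfy
\begin{equation}\label{eq:grid}
g_{z,0}\ge0,\qquad g_{z,n}\le n+1,\qquad g_{(\kappa,j),i}-g_{(\kappa,j),i-1}\ge\one\{i\ne j\}\quad(1\le i\le n).
\end{equation}
Conversely, any such array defines a feasible family of step functions. Hence $\Sigma=\{(x(q_i))_{i=0}^n:x\in\cS_\MIV(t)\}$ is a polytope. A step function on the cells lies in $\cS_\MIV(t)$ exactly when its vector of values lies in $\Sigma$.

Put $c_\kappa=g_{(\kappa,0),0}$ and $\lambda_\kappa=c_{\kappa+1}-c_\kappa\ge0$. By \eqref{eq:grid}, $g_{(\kappa,0),n}\ge c_\kappa+n$. Thus $0\le c_\kappa\le1$ and $\sum_\kappa\lambda_\kappa\le1$. For $j\ge1$, monotonicity in $z$ gives $g_{(\kappa,j),n}\ge c_\kappa+n$ and $g_{(\kappa,j),0}\le c_{\kappa+1}$. Averaging over $Z$,
\[
x(q_n)-x(q_0)\ge n-p\sum_\kappa\lambda_\kappa\ge n-p.
\]

Equality throughout requires $\sum_\kappa\lambda_\kappa=1$ and $g_{(\kappa,0),i}=c_\kappa+i$ for all $\kappa\le N+1$. For $j\ge1$, it also requires $g_{(\kappa,j),0}=c_{\kappa+1}$ and $g_{(\kappa,j),n}=c_\kappa+n$. Then \eqref{eq:grid} gives $g_{(\kappa,j),i}\ge c_{\kappa+1}+i$ for $i<j$ and $g_{(\kappa,j),i}\le c_\kappa+i$ for $i\ge j$. Monotonicity in $z$ gives the reverse inequalities. Therefore
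\[
g_{(\kappa,j),i}=i+c_\kappa+\lambda_\kappa\one\{i<j\}.
\]
Conversely, for any probability vector $\lambda$, this formula with $c_\kappa=\sum_{\kappa'<\kappa}\lambda_{\kappa'}$ defines a feasible array that attains $n-p$. In particular, the data are compatible with MIV. For these arrays,
\[
x(q_i)-x(q_0)=i-p\sum_\kappa\lambda_\kappa\sum_{j=1}^iv_{\kappa j}=i-\frac{pi}n+p\epsilon\sum_\kappa\lambda_\kappa\xi_i^\kappa\qquad(1\le i\le n-1).
\]
This proves the first claim.

For the second, take $n=2r+2$ and $\Pi=\{\xi\in\mathbb R^{2r+1}:\xi\ge0,\ \sum_i\xi_i\le1\}$. Suppose that $\Sigma$ contains every vector whose projections onto any $r$ coordinates lie in the corresponding projections of $\Sigma$. These projections are polytopes. So $\Sigma$ is defined by finitely many linear inequalities, each involving at most $r$ coordinates.

Substitute $x(q_i)=x(q_0)+\zeta_i$ and remove $x(q_0)$ by Fourier--Motzkin elimination. Each resulting inequality combines at most two of the original ones, and so involves at most $2r$ of the $\zeta_i$. Fixing $\zeta_n=n-p$ then describes a scaled translate of $\Pi$ by inequalities in at most $2r$ variables each. This is impossible, because $\Pi$ is full dimensional and has a facet with normal $(1,\dots,1)$.

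Hence some vector outside $\Sigma$ agrees on any $r$ coordinates with a point of $\Sigma$. Since $r\ge2$, its step function lies in $\cQ$. This is the required $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Send $[x_L,x_U]$ to the quantile function equal to $x_L$ on $(0,1/2]$ and to $x_U$ on $(1/2,1)$. In the other direction, send $g\in\cQ$ to $[g(1/4),g(3/4)]$. Both maps preserve order and commute with expectations, and the second is a left inverse of the first. They therefore carry compatible models to compatible models. So $[x_L,x_U]$ is attainable exactly when its step function is attainable in the distributional problem.

Now apply Propositions~\ref{prop:dist} and \ref{prop:miv}(i). The increment restrictions hold trivially when $q$ and $q'$ lie in the same half of $(0,1)$. Otherwise they read $x_U-x_L\ge\omega_\M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Pl\'avala(2016)]{Plavala16}
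Pl\'avala, M. (2016). All measurements in a probabilistic theory are compatible if and only if the state space is a simplex. \emph{Physical Review A}, 94, 042108.
\end{thebibliography}

\end{document}
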